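\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Fourth-Root Law for Adaptive Data Analysis\\ via Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing a dataset makes the conclusions drawn from it less reliable. Maximal leakage accounts for this loss: $L$ nats of leakage multiply the probability of a false conclusion by at most $e^L$, and composition charges $k$ adaptive queries a number of nats proportional to $k$. We determine how many nats the queries really cost. For a fixed accuracy $\alpha$, the smallest failure probability with which any mechanism answers $k$ adaptive statistical queries from $n$ samples is $\exp(\Delta-nE_\alpha)$. Here $E_\alpha$ is the optimal exponent for a single query and, up to logarithms, $\Delta=\min\{k,\,k^{1/4}\sqrt n,\,n\}$. Linear composition is therefore optimal up to $n^{2/3}$ queries, after which a fourth-root law takes over. The exponent of a single query survives if and only if $k=o(n^2)$.

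The upper bound measures leakage about the population instead of the sample. The lower bound, which holds for all mechanisms, turns a fingerprinting attack into a gain in the error exponent. For vanishing $\alpha$, we show that the single-query exponent survives for nearly $\alpha^2n^2$ queries, essentially the largest number that can be answered at all.
\end{abstract}

\section{Introduction}

Many empirical findings fail to replicate \cite{Ioa}, and the reuse of data is one of the reasons. Confidence statements are usually proved for questions fixed in advance, whereas an analyst chooses each question after seeing the earlier answers. Even a holdout set is eventually overfitted in this way.

Dwork \emph{et al.}\ \cite{DFH1} proposed to place a mechanism between the analyst and the data, and to make it differentially private. With $n$ samples, such a mechanism answers about $n^2$ adaptive queries to constant accuracy \cite{DFH1,BNS}, and no mechanism answers many more \cite{HU,SU}. This theory says how many queries can be answered. It says much less about how reliable the answers are. A single fixed query is answered wrongly with probability $e^{-\Theta(n)}$, but for $k\gg n$ adaptive queries the privacy-based guarantee is only $e^{-\Theta(n^2/k)}$ \cite{DK}.

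Esposito, Gastpar and Issa \cite{EGI} approached reliability through the \emph{maximal leakage} \cite{IWK} from the sample $S$ to the output $Y$,
\begin{equation}\label{eq:ml}
\Le(S\to Y)=\log\sum_y\max_s P_{Y|S}(y|s).
\end{equation}
They showed that a query chosen from $Y$ deviates from its mean by more than $\alpha$ with probability at most $2\exp(\Le(S\to Y)-2n\alpha^2)$. This bound keeps the non-adaptive exponent, constant included, and states the price of adaptivity in nats. Since leakage composes linearly, however, the bound is vacuous after about $n$ queries. We ask what the true price is, when the mechanism is chosen as well as possible.

\subsection{Overview of Results}

For one query with values in $[0,1]$ and accuracy $\alpha$, the optimal error exponent is
\[
E_\alpha=\tfrac12\log\frac1{1-4\alpha^2}=2\alpha^2+O(\alpha^4),
\]
the Chernoff information between two coins of means $\frac12\pm\alpha$. Write the optimal failure probability for $k$ adaptive queries as $\exp(\Delta-nE_\alpha)$. We call $\Delta$ the \emph{equivalent leakage}: up to an additive $O(\log n)$, it is the amount of maximal leakage that would do the same damage to a single query. Our main result determines it.

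\begin{theorem*}[Theorem \ref{thm:main} below]
Fix $\alpha\in(0,\frac14]$. Up to multiplicative and additive terms that are polylogarithmic in $n$,
\[
\Delta=\min\{k,\ k^{1/4}\sqrt n,\ n\}.
\]
Moreover, $\Delta=o(n)$ if and only if $k=o(n^2)$.
\end{theorem*}

For $k\le n^{2/3}$, no mechanism substantially improves on rounding the answers and adding up their leakage as in \cite{EGI}. For larger $k$ the price grows far more slowly. At $k=n^{3/2}$, for instance, linear composition gives nothing and privacy gives $e^{-\Theta(\sqrt n)}$, while the optimum is $\exp(-nE_\alpha+\tilde\Theta(n^{7/8}))$.

The upper bound rests on a sublinear composition theorem (Theorem \ref{thm:pop}). Let the \emph{population} vary over the distributions that have bounded density with respect to the true one. Then $k$ suitably randomized answers, each surely within $t$ of the empirical mean, leak only $O(\sqrt k/t)$ nats about it.

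The lower bound (Theorem \ref{thm:conv}) has an unexpected consequence. At constant confidence, adaptivity is now known to add only $\tilde O(\sqrt k/n+1/\sqrt n)$ to the error \cite{GLL}. At confidence $1-e^{-\Theta(n)}$ it adds $\tilde\Theta(k^{1/4}/\sqrt n)$. The error due to adaptivity and the error due to high confidence therefore do not simply add.

When $\alpha$ tends to zero we obtain the following guarantee.

\begin{theorem*}[Corollary \ref{cor:sample} below]
Let the analyst also receive, at times of its choice, side information of total maximal leakage $L$. For every $\gamma\in(0,1)$, accuracy $\alpha$ and failure probability $\beta$ are achieved with
\[
n=(1+\gamma)\frac{L+\log(1/\beta)}{E_\alpha}
+O_\gamma\!\left(\frac{\sqrt{k\log(1/\alpha)}}{\alpha}+\frac{\log^4(1/\alpha)\log(k/\alpha)}{\alpha^2}\right).
\]
\end{theorem*}

The constant $1/E_\alpha$ cannot be improved, even for $k=1$. The term $\sqrt k/\alpha$ is necessary up to logarithms, even for $L=0$ and constant $\beta$ \cite{HU,SU}.

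\subsection{More Related Work}

Gribelyuk \emph{et al.}\ \cite{GLL} recently achieved sample complexity $O((\sqrt k/\alpha+1/\alpha^2)\log^5(k/\alpha\beta))$. Our mechanism for small $\alpha$ uses their hierarchy of reweighted blocks, with its coupled updates and shared potential. Its exponential analysis is new. Answers with surely bounded noise appear in \cite{DK}, and our alarms are a form of the sparse vector technique used in \cite{DFH2}. Rogers \emph{et al.}\ \cite{RRST} showed that approximate differential privacy need not guarantee generalization after a short leak. Our mechanisms tolerate leaks in any order.

The proof of Theorem \ref{thm:pop} uses Maurey's random sparsification \cite{Pis} and a mixture argument of the kind found in Bayesian regret bounds \cite{KN}. Comparing a mechanism with a smoothed copy run on perturbed data is also the basis of the mutual information bounds in \cite{FS,Bla}.

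The tracing step of our lower bound is an interactive fingerprinting code \cite{Tar,HU,SU}, made sensitive to accuracy as in \cite{NSS}. The rate $k^{1/4}/\sqrt n$ occurs in \cite{NSS}, but only for mechanisms that also keep every empirical mean close to the population mean (see also \cite{LT}). By \cite{GLL}, that restriction cannot be removed at constant confidence. Our lower bound has no such restriction.

\subsection{Outline}

Section \ref{sec:set} describes the model and the notions of leakage. Section \ref{sec:main} presents the upper bound, the lower bound, the case of small $\alpha$ and a comparison with differential privacy. The longer proofs are in the Appendices.

\section{Problem setting}\label{sec:set}

Alphabets are finite and logarithms are natural. Throughout, $n\ge2$, $k\ge1$, $0<\alpha\le\frac14$ and $\ell=\log(1/\alpha)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

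\subsection{Adaptive Data Analysis}

For $f:\X\to\mathbb R$, let $f(P)$ be its mean under a distribution $P$ and $f(S)$ its average over a sample $S$.

\begin{definition}
A mechanism holds $S=(X_1,\dots,X_n)\sim P^n$ and does not know $P$. An analyst, who may know $P$, asks at most $k$ queries $q_j:\X\to[0,1]$ and receives the answer $a_j$ before choosing $q_{j+1}$. The mechanism \emph{fails} if $|a_j-q_j(P)|\ge\alpha$ for some $j$.
\end{definition}

\subsection{Maximal Leakage}

We also allow side information. At any time, the analyst may choose a channel $W$ with finitely many outputs, whose input $s$ consists of the sample and the mechanism's random coins, and observe its output. As in \eqref{eq:ml}, this is charged $\log\sum_z\sup_sW(z|s)$. The analyst has \emph{leakage} $L$ if the charges always sum to at most $L$.

\begin{definition}
Let $\beta(n,k,\alpha,L)$ be the supremum over $\X$, of the infimum over mechanisms, of the worst failure probability over all $P$ and all analysts with leakage $L$. The \emph{equivalent leakage} is
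\[
\Delta=\Delta(n,k,\alpha)=nE_\alpha+\log\beta(n,k,\alpha,0).
\]
\end{definition}

\begin{lemma}\label{lem:L}
$\beta(n,k,\alpha,L)\le e^{L+\Delta-nE_\alpha}$ and $\beta(n,1,\alpha,L)\ge c\min\{1,\ n^{-1/2}e^{L-nE_\alpha}\}$.
\end{lemma}

\begin{proof}
The first claim is the argument of \cite{EGI}. Replace each channel by the input-independent law proportional to $\sup_sW(z|s)$. Given the sample and all coins, every sequence of messages keeps at least an $e^{-L}$ fraction of its probability. The new analyst has leakage $0$.

For the second claim, let the records have $\lfloor e^L\rfloor$ independent binary coordinates with means $\frac12\pm\alpha$, the signs being uniform and independent. Leak the first coordinate with exactly $\lfloor n/2\rfloor$ ones in the sample (or coordinate $1$ if there is none), and query it. The coordinates qualify independently, each with probability at least $cn^{-1/2}e^{-nE_\alpha}$. Given the sample, both signs of a qualifying coordinate have probability at least $\frac14$, and every answer fails for one of them.
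\end{proof}

The next quantity is the maximal leakage of a channel whose input is a population.

\begin{definition}[Leakage about the population]
Fix $P$ and an algorithm with input in $\X^m$ and output $Y$. For $r\in(0,1)$, let $\mathcal P_r$ be the set of distributions $Q$ with $(1-r)Q\le P$. For $T\subseteq[m]$, define
\[
\Le_{T,r}=\log\sum_y\sup_{Q\in\mathcal P_r}\Prob_Q(Y=y),
\]
where under $\Prob_Q$ the records are independent, with law $Q$ inside $T$ and law $P$ outside $T$.
\end{definition}

For $S\sim P^m$ and any choice of $Q_y\in\mathcal P_r$, the definition gives
\begin{equation}\label{eq:tilt}
\E\prod_{i\in T}\frac{Q_Y(X_i)}{P(X_i)}=\sum_y\Prob_{Q_y}(Y=y)\le e^{\Le_{T,r}}.
\end{equation}
Thus a Chernoff bound loses at most a factor $e^{\Le_{T,r}}$ when its tilt is chosen after seeing $Y$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\alpha$ and let $F=\min\{k,k^{1/4}\sqrt n,n\}$. There are $c_\alpha,C_\alpha>0$ such that, for all $n$ and $k$,
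\[
\frac{c_\alpha F}{\log^4n}-C_\alpha\log^2n\ \le\ \Delta\ \le\ C_\alpha F\log n .
\]
As $n\to\infty$, we have $\Delta=o(n)$ if and only if $k=o(n^2)$.
\end{theorem}

We derive this at the end of Section \ref{sec:conv}, from bounds that hold uniformly in $\alpha$.

\subsection{Low Leakage about the population implies high reliability}

Our mechanisms read the data through two kinds of random bits.

\begin{definition}[Probes]
A \emph{probe} is given by a function $f:\X\to[0,1]$, a threshold $u$ and a width $w>0$. Let $x=(f(S)-u)/w$. The probe returns $0$ if $x\le0$ and $1$ if $x\ge1$. It is of one of two kinds.
\begin{enumerate}
\item A \emph{comparison} returns $1$ with probability $\sin^2(\pi x/2)$ for $0<x<1$. It costs $80/w^2$.
\item An \emph{alarm} returns $1$ (it \emph{rings}) with probability $1/(1+N^{1-2x})$ for $0<x<1$. Its \emph{slope} is $\sigma=2\log N/w$. It costs $\sigma^2$ if it rings and nothing otherwise. Here $N\ge2$ is a fixed upper bound on the number of alarms used.
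\end{enumerate}
A \emph{probing algorithm with budget $K>0$} accesses $S$ only through a bounded number of adaptively chosen probes, whose total cost is always at most $K$. Its output $Y$ is the list of outcomes.
\end{definition}

The choice of probes may also depend on randomness independent of $S$, such as the analyst's coins or other data. We always fix such randomness by conditioning.

Comparisons can estimate $f(S)$ with an error that is surely at most $t$. Start from the interval $[0,1]$. Make a comparison with $[u,u+w]$ equal to its middle third, and discard the outer third that the outcome rules out. Repeat until the length is at most $2t$, and return the midpoint. The costs form a geometric series with sum at most $324/t^2$.

\begin{theorem}[Sublinear composition]\label{thm:pop}
Let $h\ge\log\frac{e}{r(1-r)}$. Consider a probing algorithm on $m$ records with budget $K$, all of whose alarms satisfy $\sigma^2\le K/h$. For every $P$ and $T$,
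\[
\Le_{T,r}\le\frac{2r|T|}{m}\sqrt{Kh}+h+1 .
\]
\end{theorem}

The proof is in Appendix \ref{app:pop}. The upper bound on $\Delta$ is a short consequence.

\begin{theorem}\label{thm:up}
$\Delta\le C\min\{k\log n,\ \alpha(k\ell)^{1/4}\sqrt n+\log(k/\alpha)\}$.
\end{theorem}

\begin{proof}
Put $\theta=\log\frac{1+2\alpha}{1-2\alpha}$ and $\vartheta=\frac{4\alpha}{1-4\alpha^2}$, so that $\theta\le\vartheta\le6\alpha$. Define the shrinkage map $s(x)=\frac12+\frac\theta\vartheta(x-\frac12)$. The mechanism computes $\hat x$ with $|\hat x-q(S)|\le t$ and answers $s(\hat x)$.

For a query $q$, let $p=q(P)$ and $Q\propto e^{\theta q}P$. Then $Q\in\mathcal P_r$ for $r=1-e^{-\theta}=4\alpha/(1+2\alpha)$. Convexity of the exponential, followed by the tangent to the resulting concave function at $p=\frac12-\alpha$, gives
\[
\log\E_Pe^{\theta q}\le\log(1-p+pe^\theta)\le\log(1+2\alpha)+\vartheta(p-\tfrac12+\alpha).
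\]
Since $\theta/2-\log(1+2\alpha)=E_\alpha$, it follows that
\[
\frac1n\sum_{i=1}^n\log\frac{Q(X_i)}{P(X_i)}\ge E_\alpha+\vartheta\big(s(q(S))-p-\alpha\big).
\]
If the answer is at least $p+\alpha$, the right side is at least $E_\alpha-6\alpha t$. Apply \eqref{eq:tilt} and Markov's inequality to each $q_j$ and each $1-q_j$. This yields
\[
\Delta\le\Le_{[n],r}+6\alpha tn+\log(2k),
\]
with the leakage taken in the worst case over populations and analysts.

Rounding $q(S)$ to a multiple of $t=1/n$ gives $\Le_{[n],r}\le k\log(n+1)$, and hence the first bound. Estimating by comparisons gives $K=324k/t^2$. Theorem \ref{thm:pop} with $h=O(\ell)$ then gives $\Le_{[n],r}=O(\alpha\sqrt{k\ell}/t+\ell)$. Take $t=(k\ell)^{1/4}/\sqrt n$.
\end{proof}

\subsection{High reliability forces Leakage}\label{sec:conv}

\begin{theorem}\label{thm:conv}
There is a constant $C$ with the following property. If $C\log^2n\le g\le\alpha^2n/C$ and
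\[
k\ge C\left(\frac g{\alpha^2}+\frac{g^4}{\alpha^6n^2}\right)\log^4\frac{\alpha^2n}{g},
\]
then $\Delta\ge g$.
\end{theorem}

Up to logarithms, this says that $\Delta$ is at least of order $\min\{\alpha^2k,\ \alpha^{3/2}k^{1/4}\sqrt n,\ \alpha^2n\}$. The proof, in Appendix \ref{app:conv}, has three steps.
\begin{enumerate}
\item A mechanism within $\Delta$ nats of the single-query optimum must detect biases as small as $w\approx\Delta/(\alpha n)$, although it is only asked for accuracy $\alpha$.
\item This sensitivity lets a fingerprinting attack find most of the mass of a population with $N\approx\sqrt k/w$ atoms.
\item If the masses of the atoms lie on a geometric ladder, the outcome of the attack indicates which atoms are over-represented in an atypical sample. This improves the last query by about $\alpha^2N$ nats.
\end{enumerate}
Together the steps give $\Delta^2\gtrsim\alpha^3n\sqrt k$. The atoms are sampled many times each, so the attack learns about multiplicities in the sample, and not only about membership.

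\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:up} and the trivial bound $\Delta\le nE_\alpha$ give the upper bound, and give $\Delta=o(n)$ when $k=o(n^2)$. For the lower bound, take $g=c_\alpha F/\log^4n$ with $c_\alpha$ small. If $g\ge C\log^2n$, Theorem \ref{thm:conv} applies. Otherwise use $\Delta\ge-C\log n$, which follows from Lemma \ref{lem:L}. Finally, suppose that $k\ge\kappa n^2$ for infinitely many $n$. For the large ones among them, Theorem \ref{thm:conv} applies with $g=\gamma\alpha^2n$, where $\gamma>0$ depends only on $\kappa$.
\end{proof}

\subsection{Maximal Leakage and sample complexity}

Theorem \ref{thm:up} gives nothing once $k$ exceeds both $\alpha^2n$ and $\alpha^4n^2$. To reach $\alpha^2n^2$ queries, we let a small part of the sample predict the empirical means of the rest. The large part is only asked for corrections, so it leaks very little. Theorem \ref{thm:pop} shows that the predictions are reliable enough to preserve the exponent.

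\begin{theorem}\label{thm:small}
There is a constant $C$ with the following property. If $\gamma\in(0,1)$, $\alpha\le\gamma^2/C$ and
\begin{equation}\label{eq:n}
n\ge C\left(\frac{\sqrt{k\ell}}{\gamma^2\alpha}+\frac{\ell^4\log(k/\alpha)}{\gamma^7\alpha^2}\right),
\end{equation}
then $\Delta\le C\gamma\alpha^2n$.
\end{theorem}

The proof is in Appendix \ref{app:small}. When the smallest admissible $\gamma$ is determined by the first term of \eqref{eq:n}, we get $\Delta=O(\alpha^{3/2}(k\ell)^{1/4}\sqrt n)$. This has the same power of $\alpha$ as Theorem \ref{thm:conv}.

\begin{corollary}\label{cor:sample}
For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, whenever $n\ge C_\gamma\big(\sqrt{k\ell}/\alpha+\ell^4\log(k/\alpha)/\alpha^2\big)$,
\[
\beta(n,k,\alpha,L)\le\exp\Big(L-\frac{nE_\alpha}{1+\gamma}\Big)\qquad\text{for all }L\ge0.
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:L} and $E_\alpha\ge2\alpha^2$, it suffices to show $\Delta\le\gamma\alpha^2n$. If $\alpha$ is below a threshold depending on $\gamma$, apply Theorem \ref{thm:small} with $\gamma/C$ in place of $\gamma$. Otherwise apply Theorem \ref{thm:up}.
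\end{proof}

\subsection{Maximal Leakage and Differential Privacy}

In the bounds obtained through privacy, the confidence level multiplies the cost of adaptivity. Dagan and Kur \cite{DK} need $O(\sqrt{k\log(1/\alpha\beta)}/\alpha^2)$ samples, and the bound of \cite{GLL} has the factor $\log^5(k/\alpha\beta)$. Corollary \ref{cor:sample} removes this product. Its order is never larger than that of \cite{GLL}, it allows side information, and its constant in front of $\log(1/\beta)$ is optimal.

Theorem \ref{thm:main} shows what remains of the interaction between the two costs. Fix $\alpha_0\in(0,\frac14)$ and ask for failure probability $e^{-nE_{\alpha_0}}$. The constants in Theorem \ref{thm:main} are uniform over $\alpha\in[\alpha_0/2,\frac14]$. Solving $nE_\alpha-\Delta=nE_{\alpha_0}$ shows that, for $n^{2/3}\le k=o(n^2)$, the best possible accuracy is
\[
\alpha_0+\tilde\Theta\big(k^{1/4}/\sqrt n\big).
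\]
The rate $k^{1/4}/\sqrt n$ of the classical privacy-based analysis \cite{BNS} is suboptimal at constant confidence, but it is the true excess error at exponentially high confidence.

Three points remain open: the logarithmic factors, the order of $\Delta$ for small $\alpha$ outside the range described after Theorem \ref{thm:small}, and the analogue of Theorem \ref{thm:conv} for $L>0$.

\appendix

\section{Definitions and Tools}

We use Hoeffding's bound \cite{Hoe}. If $V$ is the sum of $M$ draws, with or without replacement, from a collection of numbers in $[0,1]$, then for all real $\theta$
\begin{equation}\label{eq:hoef}
\log\E e^{\theta(V-\E V)}\le\theta^2M/8.
\end{equation}

For $b\in\{\pm1\}^N$, \emph{asking $b$} means asking the query $x\mapsto(1+b_x)/2$ on the alphabet $[N]$. A mechanism is \emph{natural} if it sees $b_x$ only for the points $x$ in its sample. The next reduction is from \cite{HU,SU}.

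\begin{lemma}\label{lem:nat}
If $\beta(n,k,\alpha,0)<\beta$, then for every $N$ some natural mechanism on $[N]$ fails with probability at most $\beta$, for every population and every analyst who asks at most $k$ sign vectors.
\end{lemma}

\begin{proof}
Take a mechanism with failure probability at most $\beta$ on $[N]\times\{\pm1\}^k$. Attach an independent uniform key $\kappa_x\in\{\pm1\}^k$ to each distinct sampled point $x$. When $b$ is asked in round $j$, set $c_x=b_x\kappa_{x,j}$ for sampled $x$, draw the other $c_x$ uniformly, and submit $(x,\kappa)\mapsto(1+c_x\kappa_j)/2$. The same interaction results, in law, if all keys are drawn in advance, the population is the law of $(x,\kappa_x)$, and $c_x=b_x\kappa_{x,j}$ for every $x$. In that version the submitted query has the same population mean as $(1+b)/2$.
\end{proof}

Write $W(y|\theta)$ for the probability that a probe returns $y$ when $f(S)=\theta$.

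\begin{lemma}\label{lem:probe}
Let $v\ge b^2>0$, and consider a comparison, or an alarm with $\sigma b\le1$. There are distributions $R(\cdot|\theta)$ on $\{0,1\}$, defined for all $\theta\in\mathbb R$ and depending only on the probe and $v$, with the following property. If $\xi$ is a sum of independent centred variables bounded by $b$, and $\E\xi^2\le v-b^2$, then
\[
\log W(y|\theta)\le\E\log R(y|\theta+\xi)+v\cdot\mathrm{cost}(y)+\one\{\text{alarm}\}/N.
\]
\end{lemma}

\begin{proof}
\emph{Alarms.} Let $z=\sigma(\theta-u-w/2)$ and $\Lambda_y(z)=e^{yz}/(1+e^z)$. Then $W(y|\theta)\le(1+1/N)\Lambda_y(z)$. Set $R(y|\theta)=\Lambda_y(z-\sigma^2v)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\sigma\xi}\le e^{\sigma^2v}$. Jensen's inequality gives
\[
\E\log R(y|\theta+\xi)\ge y(z-\sigma^2v)-\log(1+e^z)=\log\Lambda_y(z)-y\sigma^2v.
\]

\emph{Comparisons.} Let $\zeta=\pi\xi/(2w)$ and $s^2=\sqrt3\pi^2v/(4w^2)$. Since $\E\xi^4\le3v^2$, we have $\E\zeta^4\le s^4$. Set $R=(W+9s^2)/(1+18s^2)$, and note that $18s^2\le80v/w^2$. Define
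\[
\phi(z)=\sin\big(\min\{\max\{z,0\},\pi/2\}\big),\qquad \rho=\sqrt{\phi^2+9s^2}.
\]
By the symmetry of the two outcomes, it suffices to show $\E\log\rho(z+\zeta)\ge\log\phi(z)$ whenever $\phi(z)>0$. This is clear if $3s\ge1$, so assume $3s<1$.

Put $\rho_0=\rho(z)\le\sqrt2$, $\rho_1=\rho(z+\zeta)\ge3s$ and $d=\rho_1-\rho_0$. The function $\phi$ is $1$-Lipschitz, and $\phi(z)+z^2/2$ is convex. Also, $\rho$ is an increasing, convex, $1$-Lipschitz function of $\phi$. Hence $|d|\le|\zeta|$ and $\E d\ge-s^2/2$. Now
\[
\log\frac{\rho_1}{\rho_0}\ge\frac d{\rho_1}=\frac d{\rho_0}-\frac{d^2}{\rho_0^2}+\frac{d^3}{\rho_0^2\rho_1},
\qquad\text{so}\qquad
\E\log\frac{\rho_1}{\rho_0}\ge-\frac{s^2}{\rho_0^2}\Big(\frac{\rho_0}2+1+\frac13\Big)\ge-\frac{3s^2}{\rho_0^2}.
\]
On the other hand, $\log(\rho_0/\phi(z))=-\frac12\log(1-9s^2/\rho_0^2)\ge9s^2/(2\rho_0^2)$. Adding the two bounds proves the claim.
\end{proof}

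\section{Proof of Theorem \ref{thm:pop}}\label{app:pop}

Put $a=r|T|/m$. We always have $\Le_{T,r}\le|T|\log\frac1{1-r}\le2r|T|h$, which suffices if $K>hm^2$. Otherwise set
\[
b=\sqrt{h/K},\qquad M=mb\ge1,\qquad p=r/M,\qquad v=ab+b^2.
\]
A supremum of averages is at most the average of the suprema, so we may fix the records outside $T$.

Let $Q\in\mathcal P_r$ and write $P=(1-r)Q+r\bar Q$, where $\bar Q$ is a distribution. Given $S$, define a random signed measure $\mu=\frac1m\sum_i\mu_i$ as follows. For $i\notin T$, let $\mu_i=\delta_{X_i}$. Independently for each $i\in T$, draw $Z_i\sim\bar Q$ and let
\[
\mu_i=\begin{cases}
\delta_{X_i}&\text{with probability }1-r,\\
\delta_{Z_i}&\text{with probability }r-p,\\
\delta_{Z_i}+M(\delta_{X_i}-\delta_{Z_i})&\text{with probability }p\quad(\text{a \emph{spike}}).
\end{cases}
\]
For $f:\X\to[0,1]$, and given $S$, the difference $f(\mu)-f(S)$ is a sum of independent centred terms bounded by $M/m=b$. Its variance is at most $|T|r(M-1)/m^2\le ab$.

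Let $R(y|\mu)$ be the probability of the list $y$ when each probe is answered by its distribution from Lemma \ref{lem:probe}, evaluated at $f(\mu)$. Then $\sum_yR(y|\mu)\le1$ for every $\mu$. A list $y$ determines all the probes made along it. Summing the lemma over them gives
\[
\log\Prob(y|S)\le Kv+1+\E[\log R(y|\mu)\mid S].
\]
Let $H$ be the number of spikes, so that $\E[H|S]=p|T|=a/b$. Put $e^{-\lambda}=r(1-r)$. Add and subtract $\lambda H$ inside the expectation, apply Jensen's inequality, and average over $S$:
\[
\Prob_Q(y)\le e^{Kv+1+\lambda a/b}\;\E_Q\big[R(y|\mu)e^{-\lambda H}\big].
\]

In the last expectation the $\mu_i$ are independent. With the factor $e^{-\lambda H}$ included, a non-spike $\delta_x$ has weight $(1-r)Q(x)+(r-p)\bar Q(x)\le P(x)$. A spike with $(X_i,Z_i)=(x,z)$ has weight $pr(1-r)Q(x)\bar Q(z)\le pP(x)P(z)$. The expectation is therefore at most $\int R(y|\mu)\,d\Pi(\mu)$, where the measure $\Pi$ has mass $(1+p)^{|T|}\le e^{a/b}$. Neither $\Pi$ nor $R$ depends on $Q$. Take the supremum over $Q$, sum over $y$, and use $\lambda+1\le h$:
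\[
\Le_{T,r}\le Kv+1+ha/b=2a\sqrt{Kh}+h+1.\tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Put $\gamma=g/(\alpha^2n)$, $\rho=\frac{1+2\alpha}{1-2\alpha}$ and
\begin{gather*}
R=\lceil\log(1/\gamma)/\alpha\rceil,\qquad M=\lceil128gR\rceil,\qquad N=2M(R+1),\\
w=10^5\alpha(g^{-1/2}+\gamma),\qquad T=\lceil(220wN)^2\rceil.
\end{gather*}
For $C$ large, the hypotheses imply that $n$ and $g$ are large and that
\begin{equation}\label{eq:par}
T<k,\qquad w\le\alpha,\qquad \alpha wn\ge10^5g,\qquad nw^2\ge10^{10}(1/\gamma+\gamma g)\ge10^{10}\sqrt g.
\end{equation}
Suppose that $\Delta<g$. By Lemma \ref{lem:nat}, some natural mechanism on $[N]$ fails with probability at most $\beta=e^{g-nE_\alpha}$. By averaging, this bound also holds when the population and the analyst's coins are drawn jointly before the sample.

\paragraph{The reference experiment.}
Give each $x\in[N]$ a label $(l_x,v_x)\in\{0,\dots,R\}\times\{\pm1\}$, uniformly among the assignments that use every label $M$ times. We call $l_x$ the \emph{level} of $x$. Let $\pi_l=\rho^l/\sum_{l'=0}^R\rho^{l'}$ and $P_0(x)=\pi_{l_x}/(2M)$. Since $\rho-1\le8\alpha$ and $\rho^{-R}\le\gamma^4$, we have $\pi_R\le16\alpha$ and $\pi_0\le16\alpha\gamma^4$. Hence
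\begin{equation}\label{eq:mass}
\max_xP_0(x)\le\alpha^2/g\le10^{-10}w^2,\qquad n\pi_0\le M/100.
\end{equation}

Draw $S\sim P_0^n$ and run the following \emph{tracer}, which does not use the labels. Each $x$ has a score, initially $0$, and is \emph{accused} once its score is at least $B=20\sqrt T$. In round $j=1,\dots,T$:
\begin{enumerate}
\item Draw $u_j$ uniformly from $[-w,w]$, and fresh independent $\omega_x$ uniformly from $[-1,1]$.
\item Ask $b$, where $b_x=\operatorname{sign}(\omega_x+u_j)$ for unaccused $x$ and $b_x=\operatorname{sign}(\omega_x)$ for accused $x$.
\item Let $s_j=1$ if the answer is at least $\frac12$, and $s_j=-1$ otherwise. Add $s_j(b_x-u_j)/(1-u_j^2)$ to the score of every unaccused $x$.
\end{enumerate}
Let $Z$ be the final accused set. Lastly, ask $v$.

Denote the law of this experiment by $\nu$. Let $\mathcal F_j$ be generated by the labels, the sample, the mechanism's coins and the first $j$ rounds. Let $\mathcal O_j\in\mathcal F_{j-1}$ be the event that the set accused before round $j$ has $P_0$-mass less than $\frac12$.

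The signs $v_{X_i}$ are independent and uniform. Thus $\mathcal B=\{|\sum_iv_{X_i}|\le1\}\in\mathcal F_0$ has probability at least $1/\sqrt{2n}$. Put $\nu'=\nu(\cdot|\mathcal B)$. Call an event \emph{negligible} if its probability before conditioning on $\mathcal B$ is at most $1/n$. After conditioning, its probability is at most $1/100$.

\paragraph{Step 1: the mechanism must detect a bias of $w$.}
We claim that for every $j\le T$ and $\sigma=\pm1$,
\begin{equation}\label{eq:force}
\nu'(\mathcal O_j,\ s_j\ne\sigma\mid u_j=\sigma w)\le1/20.
\end{equation}
The two signs are symmetric, so fix $u_j=w$ for the rest of this step. In round $j$, let $b^0_x=\operatorname{sign}(\omega_x)$, $\mu=b^0(P_0)$ and $D=\{x:b_x\ne b^0_x\}$. On $D$ we have $b^0=-1$ and $b=1$. Consider the conditions
\begin{equation}\label{eq:good}
|\mu|\le w/1000,\qquad P_0(D)\ge w/8,\qquad |b^0(S)-\mu|\le w/1000 .
\end{equation}
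Given $\mathcal F_{j-1}$, and on $\mathcal O_j$, the mean of $\mu$ is $0$ and the mean of $P_0(D)$ is at least $w/4$. Both variances are at most $\max_xP_0(x)$. By \eqref{eq:mass} and Chebyshev's inequality, the first two conditions hold with conditional probability at least $0.99$. Failure of the third is negligible, by \eqref{eq:hoef} and \eqref{eq:par}.

Put $\alpha'=\alpha-w/40$ and
\[
P'(x)=P_0(x)\,\frac{1+2\alpha'b_x^0}{1+2\alpha'\mu}.
\]
This population depends only on the labels and the tracer's coins, so it can be chosen before the sample. Under \eqref{eq:good},
\[
b(P')=\frac{\mu+2\alpha'}{1+2\alpha'\mu}+2P'(D)\ge2\alpha'-\frac w{500}+\frac w{16}\ge2\alpha.
\]
Hence $s_j=-1$ is a failure when the population is $P'$. Moreover, $\operatorname{artanh}(2\alpha')\le3\alpha$ and $E_\alpha-E_{\alpha'}\ge3\alpha w/40$, so under \eqref{eq:good}
\[
\frac1n\sum_i\log\frac{P'(X_i)}{P_0(X_i)}
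=-E_{\alpha'}+\operatorname{artanh}(2\alpha')\,b^0(S)-\log(1+2\alpha'\mu)\ge-E_\alpha+\frac{\alpha w}{20}.
\]
Change the population from $P_0$ to $P'$. The probability under $P_0$ that \eqref{eq:good} holds and $s_j=-1$ is then at most $\beta e^{nE_\alpha-\alpha wn/20}\le e^{-g}$, which is negligible. This proves \eqref{eq:force}.

\paragraph{Step 2: the tracer accuses heavy points and spares light ones.}
Let $f_j(u)=\E[s_j\mid\mathcal F_{j-1},u_j=u]$. An unaccused bit has law $(1+ub_x)/2$, whose logarithmic derivative in $u$ is $(b_x-u)/(1-u^2)$. Given $\mathcal F_{j-1}$, the expected increase of the total score is therefore
\[
\frac1{2w}\int_{-w}^wf_j'(u)\,du=\frac{f_j(w)-f_j(-w)}{2w}.
\]
No score ever exceeds $B+2$, and the events $\mathcal O_j$ decrease. Summing over the rounds in which $\mathcal O_j$ holds, and using \eqref{eq:force}, we get
\[
N(B+2)\ge\frac Tw\Big(\nu'(\mathcal O_{T+1})-\frac1{10}\Big).
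\]
Since $B+2\le22\sqrt T$ and $\sqrt T\ge220wN$, it follows that $\nu'(P_0(Z)<\frac12)\le\frac15$.

Let $Z_l$ be the number of accused points of level $l$. The mechanism is natural, so given $\mathcal F_0$ the score of an unsampled point is a martingale with final variance at most $2T$. Such a point is accused with probability at most $2T/B^2=1/200$. By Markov's inequality, more than $M/4$ unsampled points of level $0$ are accused with probability at most $1/25$. By \eqref{eq:mass} and the Chernoff bound, more than $M/4$ points of level $0$ are sampled with probability at most $2^{-M/4}$, which is negligible. Altogether,
\begin{equation}\label{eq:trace}
\nu'\big(P_0(Z)\ge\tfrac12,\ Z_0\le M/2\big)\ge\tfrac34.
\end{equation}

\paragraph{Step 3: from accusations to a better last query.}
For $\sigma=\pm1$, let $P_\sigma(x)=P_0(x)(1+2\alpha\sigma v_x)$. Since $v(P_0)=0$, this is a distribution and $v(P_\sigma)=2\alpha\sigma$. Every answer to $v$ thus fails for at least one of $P_+$ and $P_-$.

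For $1\le l\le R$, the labels $(l,-\sigma)$ and $(l-1,\sigma)$ receive the same mass under $P_\sigma$, by the choice of $\rho$. Let $\Gamma_l$ be the set of the $2M$ points with these labels. Together with the two remaining label classes, these sets form an ordered partition $\Gamma$ that determines $P_\sigma$. Given $\Gamma$, the labelling is described by independent uniform $M$-subsets $A_l\subset\Gamma_l$, namely the points with label $(l,-\sigma)$.

Put $\theta=1/(2R)$ and $\theta_l=\theta(\pi_l+\dots+\pi_R)$. \emph{Attack $\sigma$} draws $\Gamma$, uses the population $P_\sigma$ and runs the tracer. Only then does it draw the sets $A_l$, independently and with probabilities proportional to $\exp(\theta_l|A_l\cap Z|)$. Finally it asks the resulting $v$. The law of the labels, the sample and the interaction in this attack has density
\begin{equation}\label{eq:dens}
e^{I_\sigma}\prod_{i=1}^n(1+2\alpha\sigma v_{X_i}),\qquad
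I_\sigma=\sum_{l=1}^R\Big(\theta_l|A_l\cap Z|-\log\E_{A'}e^{\theta_l|A'\cap Z|}\Big),
\end{equation}
with respect to $\nu$. Here $A'$ is a uniform $M$-subset of $\Gamma_l$. On $\mathcal B$, the product in \eqref{eq:dens} is at least $\rho^{-1/2}e^{-nE_\alpha}\ge\frac12e^{-nE_\alpha}$.

Write the number of accused points with label $(l,\pm1)$ as $Z_l/2\pm d_l$. Let $H=\frac12\sum_{l=1}^R\theta_l(d_l+d_{l-1})$. Summation by parts gives
\[
\sum_{l=1}^R\theta_l(Z_l-Z_{l-1})=\theta\sum_{l=0}^R\pi_l(Z_l-Z_0)=\theta\big(2MP_0(Z)-Z_0\big).
\]
By \eqref{eq:hoef}, on the event in \eqref{eq:trace} and for both signs,
\[
I_\sigma\ge\frac\theta4\big(2MP_0(Z)-Z_0\big)-\sigma H-\frac{\theta^2MR}8\ge\frac M{32R}-|H|.
\]

Under $\nu$, the sample and the tracer do not depend on $v$ once the levels are given. Conditionally on the levels and $Z$, the $d_l$ are thus independent centred hypergeometric variables. Each has a coefficient of at most $\theta$ in $H$. By \eqref{eq:hoef}, $H$ is sub-Gaussian with variance proxy $(R+1)\theta^2M/4\le M/(8R)$. The event $|H|>M/(64R)$ therefore has probability at most $2e^{-M/(1024R)}\le2e^{-g/8}$, and is negligible.

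Consequently $\min\{I_+,I_-\}\ge M/(64R)\ge2g$ with $\nu'$-probability at least $\frac12$. Adding the failure probabilities of the two attacks and using \eqref{eq:dens},
\[
2\beta\ge\frac1{\sqrt{2n}}\cdot\frac12\cdot\frac12\,e^{2g-nE_\alpha}.
\]
This says that $e^g\le8\sqrt{2n}$, which contradicts $g\ge C\log^2n$.\qed

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

We first derive a multiplicative deviation bound from Theorem \ref{thm:pop}.

\begin{lemma}\label{lem:transfer}
Let $\lambda,\zeta\in(0,1]$ and $h=\log\frac{16e}{\lambda\zeta}$. Consider a probing algorithm with budget $K$, whose alarms satisfy $\sigma^2\le K/h$, run on $S\sim P^m$ with $m\ge8\sqrt{Kh}/\lambda$. If $f:\X\to[0,1]$ is determined by its output, then
\[
\Prob\big(|f(S)-f(P)|>\lambda f(P)+\zeta\big)\le\exp(2h-\lambda\zeta m/8).
\]
\end{lemma}

\begin{proof}
Let $\phi:\X\to[0,1]$ be determined by the output. If $\phi(P)\le1-r$, then $\phi P\le(1-r)Q$ for some $Q\in\mathcal P_r$. When $r(1-r)\ge\lambda\zeta/16$, Theorem \ref{thm:pop} and \eqref{eq:tilt} therefore give
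\begin{equation}\label{eq:mom}
\E\Big[\one\{\phi(P)\le1-r\}\prod_{i\in T}\phi(X_i)\Big]\le e^{h+1}\big((1-r)e^{\lambda r/4}\big)^{|T|}.
\end{equation}
Put $\theta=\lambda/2$, and let $p$ range over the multiples of $\zeta/4$ in $(0,1]$.

An upward deviation implies $f(P)\le p$ and $f(S)>(1+\lambda)p+\zeta/2$ for some such $p$, and then $p\le1-\zeta/2$. Expand the following product over subsets $T$, and use \eqref{eq:mom} with $r=1-p$:
\[
\E\Big[\one\{f(P)\le p\}\prod_i(1+\theta f(X_i))\Big]\le e^{h+1+\theta p(1+\lambda/2)m}.
\]
On the deviation event, the logarithm of the product is at least $\theta(1-\theta/2)mf(S)\ge\theta m\big((1+\lambda/2)p+3\zeta/8\big)$.

A downward deviation implies $f(P)\ge p$ and $f(S)<(1-\lambda)p-\zeta/2$ for some such $p$. Use \eqref{eq:mom} with $\phi=1-\theta f$, $r=\theta p$ and $T=[m]$. Its right side is at most $e^{h+1-\theta p(1-\lambda/2)m}$. On the deviation event, the logarithm of the product is at least $-\theta(1+\theta)mf(S)\ge-\theta m\big((1-\lambda/2)p-\zeta/2\big)$.

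By Markov's inequality, each of these at most $8/\zeta$ events has probability at most $e^{h+1-\lambda\zeta m/8}$. Finally, $8e/\zeta\le e^h$.
\end{proof}

\paragraph{The mechanism.}
Since $\Delta\le nE_\alpha\le3\alpha^2n$, we may assume $\gamma\le1/20$. We follow the architecture of \cite{GLL}. We use unnormalized pointwise weights, so that every access to the data is a probe. Put $A=10^4/\gamma^2$ and $J=\lfloor\log_2\frac1{A\alpha}\rfloor$. Then $2\le J=O(\ell)$. For $1\le j\le J$, let
\[
\lambda_j=2^jA\alpha,\qquad s_j=1/J+2^{-j/2},\qquad\tau_j=\gamma s_j\alpha.
\]
Note that $\tau_j\le\lambda_j\le1$, $\lambda_J>\frac12$ and $\sum_js_j<3.5$. Set $t_J=\gamma\alpha$ and $t_{j-1}=t_j+2\tau_j$, so that $t_0\le8\gamma\alpha$.

Split the sample into blocks. For $1\le j<J$, block $S_j$ has $\lceil\gamma s_jn\rceil$ records. Block $S_J$ has $\lceil\gamma n\rceil$ records, and the remainder $S_0$ has at least $(1-5\gamma)n$.

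The mechanism keeps functions $G_1,\dots,G_J$ on $\X$, initially zero. Let $\psi_j(0)=0$ and $\psi_j'(u)=1+\max\{-\lambda_j,\min\{u,\lambda_j\}\}$. For the current query $q$, put $e_0=q(S_0)$ and $e_j=(\psi_j'(G_j)\,q)(S_j)$ for $j\ge1$. Each $e_j/2$ is the average of a $[0,1]$-valued function and can be probed. The mechanism repeats the following \emph{pass} until it answers.
\begin{enumerate}
\item Use comparisons on $S_J$ to find $a$ with $|a-e_J|\le t_J$.
\item For $j=J,\dots,1$ and $\chi=\pm1$, use an alarm on $S_{j-1}$ that can ring only if $\chi(e_{j-1}-a)>t_j+\tau_j$, and that surely rings if $\chi(e_{j-1}-a)\ge t_{j-1}$.
\item At the first ring, make an \emph{update of type $j$} and start a new pass. The update adds $\chi\tau_jq$ to $G_j$ and, if $j\ge2$, subtracts $\chi\tau_jq/4$ from $G_{j-1}$. If no alarm rings, answer $a$.
\end{enumerate}
When a pass reaches index $j$, we have $|a-e_j|\le t_j$. Hence every update satisfies $\chi(e_{j-1}-e_j)>\tau_j$, and every answer is within $t_0$ of $q(S_0)$.

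Let $U_j$ count the updates of type $j$, and let $V=\sum_jU_j\tau_j^2/\lambda_j^2$. If $V$ exceeds $3J$, the mechanism \emph{aborts} and answers $0$ from then on. Thus $U_j\le4J\lambda_j^2/\tau_j^2$ always, and there are at most $k+6J^3/(\gamma\alpha)^2$ passes. Let the parameter $N$ of the alarms be twice this number, rounded up. Then $\log N=O(\log(k/\alpha))$.

\paragraph{Leakage of the blocks.}
Fix everything except $S_0$ and the coins of its alarms. The interaction is then determined by the positions of at most $U_1=O(\ell/\gamma^6)$ rings among at most $N$ alarms. By \eqref{eq:n}, its maximal leakage from $S_0$ is at most
\[
L_0=O(\ell\log N/\gamma^6)\le\gamma\alpha^2n.
\]
As in Lemma \ref{lem:L}, a deviation bound for a fixed function on $S_0$ holds for a function determined by the interaction, after multiplication by $e^{L_0}$.

For $j\ge1$, we check that Lemma \ref{lem:transfer} applies to $S_j$ with $\lambda=\lambda_j/4$ and $\zeta=\tau_j/96$. Here $h=O(\ell)$.
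\begin{itemize}
\item Block $S_J$ has budget $K=O(N/(\gamma\alpha)^2)$. It needs $O(\sqrt{N\ell}/(\gamma\alpha))$ records and has at least $\gamma n$.
\item For $j<J$, the alarms on $S_j$ have slope $\sigma=4\log N/\tau_{j+1}$. Take $K=(4J\lambda_{j+1}^2/\tau_{j+1}^2+h)\sigma^2$. The block needs $O(\ell\log N/\tau_{j+1}^2)=O(\ell^3\log N/(\gamma\alpha)^2)$ records and has at least $\gamma n/J$.
\end{itemize}
Both requirements follow from \eqref{eq:n}. For $m\ge\gamma s_jn$, we also have $\lambda\zeta m/8\ge3\alpha^2n$, because $2^js_j^2\ge1$.

At the end of the run, $|G_j|\le B_j:=U_j\tau_j+U_{j+1}\tau_{j+1}/4$, where $U_{J+1}=0$. Apply the lemma to the normalized positive and negative parts $G_j^\pm/B_j$, read as $0$ if $B_j=0$. Do this on $S_j$, and also on $S_0$, where we use the lemma for a fixed function and pay the factor $e^{L_0}$. Except with probability $\exp(O(\ell)+L_0-3\alpha^2n)$, comparing both blocks with $P$ gives, for all $j$,
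\begin{equation}\label{eq:cover}
G_j^+(S_0)\le(1+\lambda_j)G_j^+(S_j)+\frac{\tau_jB_j}{32},\qquad
(1-\lambda_j)G_j^-(S_j)\le G_j^-(S_0)+\frac{\tau_jB_j}{32}.
\end{equation}

\paragraph{The mechanism does not abort under \eqref{eq:cover}.}
Consider the potential
\[
\Phi=\sum_{j=1}^J\lambda_j^{-2}\big[\psi_j(G_j)(S_j)-G_j(S_0)\big],
\]
which is initially zero. Each $\psi_j'$ is $1$-Lipschitz, and $\lambda_{j-1}^{-2}=4\lambda_j^{-2}$. An update of type $j$ therefore changes $\Phi$ by at most
\[
\lambda_j^{-2}\Big[-\chi\tau_j(e_{j-1}-e_j)+\frac{\tau_j^2}2+\frac{\tau_j^2}8\Big]\le-\frac{3\tau_j^2}{8\lambda_j^2}.
\]
Hence $\Phi\le-3V/8$. On the other hand, $\psi_j(u)\ge u+\lambda_j|u|-\lambda_j^2/2$. Using \eqref{eq:cover} and $\tau_j\le\sqrt2\,\tau_{j+1}$, we get
\[
\Phi\ge-\frac J2-\frac1{16}\sum_j\frac{\tau_jB_j}{\lambda_j^2}\ge-\frac J2-\frac{3V}{16}.
\]
So $V\le8J/3$ at the end of the run, and the mechanism has not aborted.

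\paragraph{Conclusion.}
Without an abort, failure requires $|q(S_0)-q(P)|\ge(1-8\gamma)\alpha$ for one of the queries. By \eqref{eq:hoef} and the leakage bound for $S_0$, the total failure probability is at most
\[
2k\exp\big(L_0-2(1-8\gamma)^2(1-5\gamma)\alpha^2n\big)+\exp\big(O(\ell)+L_0-3\alpha^2n\big).
\]
By \eqref{eq:n}, this is at most $\exp(-(2-O(\gamma))\alpha^2n)$. Since $E_\alpha\le(2+\gamma)\alpha^2$, we conclude that $\Delta=O(\gamma\alpha^2n)$.\qed

\end{document}
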